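# NO CHEAPER NORMALIZER: RIGIDITY AND OUTPUT-WIDTH DEPENDENCE OF SINGLE-SIGN DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which layers can be peeled cheaply from the single-sign vector Rademacher process. The distortion $D(\phi)$ of a map $\phi$ is the largest factor by which it can multiply the complexity of a hidden-state class. RMS normalization in width $d$ has distortion of order $\sqrt d$, and we ask whether another layer could do its work for less. Our main result is a converse to the contraction principle: every $\phi:\mathbb R^d\to\mathbb R^n$, applied to any matrix $H$ of $T$ hidden states, satisfies
$$\min_W\|\phi(H)-HW\|_F\le 21\log_2(2T)\,D(\phi)\,\|H\|_{\rm op}.$$
Neither width appears, and the logarithm is necessary. On a fixed annulus, every layer that compresses radii by a fixed amount has distortion $\Omega(\sqrt d)$, whatever its output width. Among retractions the least distortion is $\sqrt{\pi d/8}+O(d^{1/4})$, attained to this accuracy by RMS normalization. Widening does help once the inputs are normalized: the least distortion of a 1-Lipschitz map on the sphere with a fixed amount of nonlinearity is $\Theta(d/\sqrt n)$ for $d\le n\le d^2/\log d$.

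## 1 INTRODUCTION

A layer-by-layer capacity bound pays one factor for each layer it removes. For a linear layer that factor is the operator norm. Anonymous (2027) showed that for RMS normalization on a fixed annulus it has order $\sqrt{\min\{m,d\}}$, where $m$ is the sample size, although the map has a bounded Lipschitz constant. That paper contrasts RMS normalization with a linear centering map and traces the cost to division by a hypothesis-dependent radius.

This suggests a design question. Many layers control the size of a hidden state without dividing by its radius: one can clip, saturate coordinates, or pass to a wider feature space. *What is the least distortion of any layer that normalizes, or that is nonlinear at all?*

The answer depends on the domain. On the whole space, small distortion forces a layer to be nearly linear. On an annulus, it prevents the layer from compressing radii. In both cases the order $\sqrt{\min\{m,d\}}$ is unavoidable at every output width. On normalized inputs, which are what a residual branch receives in a pre-normalized decoder, nonlinearity becomes cheaper as the output widens.

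We prove three groups of results.

1. In §3, we bound the Frobenius distance from an arbitrary layer to a linear one by its distortion times the *operator* norm of the data. The bound has a sharp logarithm in the number of states, which disappears for Gaussian inputs.
2. In §4, we show that radius compression costs order $\sqrt{\min\{m,d\}}$ at any output width, and that radial maps are optimal down to the leading constant.
3. In §5, we prove the law $d/\sqrt n$ on normalized inputs. Random quadratic features attain it.

| Domain and output width | Requirement | Least distortion | Matching map |
|---|---|---|---|
| $\mathbb R^d$, any $n\ge d$ | fixed nonlinearity on Gaussian inputs | $\Theta(\sqrt{\min\{m,d\}})$ | coordinatewise absolute value |
| fixed annulus, any $n\ge d$ | fixed radius compression | $\Theta(\sqrt{\min\{m,d\}})$ | RMS normalization |
| annulus, $n=d$ | retraction | $\sqrt{\pi d/8}+O(d^{1/4})$ | RMS normalization |
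| sphere, $d\le n\le d^2/\log d$ | 1-Lipschitz, fixed nonlinearity | $\Theta(d/\sqrt n)$ | random quadratic features |

Table 1: Optimal distortion over all layers meeting each requirement. The last two rows take the supremum over $m$.

### 1.1 Related literature

The closest work is Anonymous (2027), whose process and annulus setting we adopt. Our test classes generalize its classes with two states per example, and Lemma A.1 is its spherical-average argument. Maurer (2016, §6) used the norm function to disprove a dimension-free single-sign analogue of scalar contraction (Ledoux & Talagrand, 1991). Vardi et al. (2022) studied spectrally bounded networks, proving width-dependent lower bounds for coordinatewise activations with a kink and width-free upper bounds for certain smooth ones. These lower bounds concern particular maps or coordinatewise families. We know of no earlier result that deduces the structure of an arbitrary map from its distortion, or minimizes distortion over maps.

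Our doubling argument follows the tradition of Hyers (1941). Its logarithm, and the example showing that it is needed, are analogous to those for quasi-linear maps (Kalton & Peck, 1979). There both the hypothesis and the conclusion are pointwise, whereas here the gain is from the Frobenius norm to the operator norm. Inequality (5) below is a variant of the Lipschitz 1-summing condition of Farmer & Johnson (2009). The fourth-moment step in Appendix D is borrowed from proofs of the noncommutative Khintchine inequality (Haagerup & Musat, 2007). Random polynomial features are a standard device (Kar & Karnick, 2012).

## 2 SETUP AND THE DESIGN QUESTION

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\|h\|_\circ=|h|/\sqrt d$. The vector $G$ is standard Gaussian in $\mathbb R^d$, and $Z$ is uniform on $\mathbb S=\{\|z\|_\circ=1\}$. Let $\kappa_k=\mathbb E|U_1|$ for $U$ uniform on the Euclidean unit sphere of $\mathbb R^k$. Then $\kappa_k^{-1}\le\sqrt{\pi k/2}$, and the ratio of the two sides is $1+O(1/k)$. The letter $C$ denotes universal constants.

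For a class $\mathcal H$ of $m$-tuples of vectors and independent signs $\varepsilon_i$, put
$$\mathfrak R_m(\mathcal H)=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^m\varepsilon_ih_i\Big|.$$
For a Borel map $\phi:\Omega\to\mathbb R^n$ with $\Omega\subset\mathbb R^d$, the *distortion* $D_m(\phi)$ is the least constant such that
$$\mathfrak R_m(\phi\circ\mathcal H)\le D_m(\phi)\,\mathfrak R_m(\mathcal H)\qquad\text{for all nonempty }\mathcal H\subset\Omega^m.\tag{1}$$
Finite classes suffice, since there are finitely many sign vectors. Set $D(\phi)=\sup_mD_m(\phi)$. The quantity $C^\star_{m,d,\nu}(\rho)$ of Anonymous (2027) is $\sqrt{1+\nu}$ times the distortion of $h/\sqrt{\|h\|_\circ^2+\nu}$ on the annulus with radii $[1,1+2\rho]$.

In proving lower bounds we assume that the distortion is finite. The class $\{(x,\dots,x)\}$ then gives
$$|\phi(x)|\le D_m(\phi)|x|.\tag{2}$$
In particular $\phi(0)=0$ if $0\in\Omega$, so an output bias should be subtracted first.

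All our lower bounds start from one test. For a random vector $S$, write $w(S)=\sup_{|v|=1}\mathbb E|\langle v,S\rangle|$.

**Lemma 2.1 (Pair test).** *Let $X,Y$ be square-integrable random vectors in $\Omega$, with any joint law. For every unit $u\in\mathbb R^n$,*
$$\mathbb E|\langle u,\phi(X)-\phi(Y)\rangle|\le D_m(\phi)\Big\{w(X-Y)+\frac{2\|X\|_{L^2}+3\|X-Y\|_{L^2}}{\sqrt m}\Big\}.\tag{3}$$

*Proof.* See Appendix A.

Taking $X=x$ and $Y=x+S$, and optimizing over $u$, gives a mean-value inequality:
$$|\mathbb E\phi(x+S)-\phi(x)|\le D_m(\phi)\Big\{w(S)+\frac{2|x|+3\|S\|_{L^2}}{\sqrt m}\Big\}.\tag{4}$$
A Lipschitz estimate would have $\mathbb E|S|$ in place of $w(S)$. For an isotropic Gaussian step, that is larger by a factor of order $\sqrt d$. Letting $m\to\infty$ in (3) gives
$$\mathbb E|\langle u,\phi(X)-\phi(Y)\rangle|\le D(\phi)\,w(X-Y),\qquad\text{and hence}\quad \operatorname{Lip}(\phi)\le D(\phi).\tag{5}$$

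## 3 SMALL DISTORTION FORCES LINEARITY

For a stream $H\in\mathbb R^{T\times d}$, let $\phi(H)\in\mathbb R^{T\times n}$ be the result of applying $\phi$ to each row.

**Theorem 3.1 (Converse to contraction).** *For every Borel $\phi:\mathbb R^d\to\mathbb R^n$, every $H\in\mathbb R^{T\times d}$, and every $m\ge1$,*
$$\min_{W\in\mathbb R^{d\times n}}\|\phi(H)-HW\|_F\le21\log_2(2T)\,D_m(\phi)\Big(\|H\|_{\rm op}+\frac{\|H\|_F}{\sqrt m}\Big).\tag{6}$$

*Proof sketch.* Run a centered random walk whose steps are the rows of $H$, and record the average effect on $\phi$ of adding one more copy of each row. At time $1/T$ the resulting matrix is close to $\phi(H)$. At time $T$ it is close to a matrix $HW$. Doubling the time replaces $\phi$ by a local average, which (4) controls. Bessel's inequality turns that single estimate into a Frobenius bound over all rows. See Appendix B. □

One linear regression therefore certifies a lower bound on distortion. If its residual is $\eta\|H\|_F$ and $H$ has stable rank $k=\|H\|_F^2/\|H\|_{\rm op}^2$, then
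$$D_m(\phi)\ge\frac{\eta\sqrt{\min\{m,k\}}}{42\log_2(2T)}.$$

**Proposition 3.2 (The logarithm is necessary).** *For every $d\ge2$ there are a map $\phi:\mathbb R^d\to\mathbb R^d$ with $D(\phi)\le4$ and a nonzero stream with $T=d(d+1)$ rows such that*
$$\min_W\|\phi(H)-HW\|_F\ge\tfrac14(\log d)\|H\|_{\rm op}.$$

*Proof.* See Appendix C.

For a random vector $X$ in $\mathbb R^d$, define the *nonlinearity*
$$\eta_X(\phi)=d^{-1/2}\inf_{\ell\text{ affine}}\|\phi(X)-\ell(X)\|_{L^2}.$$

**Theorem 3.3 (Gaussian inputs).** *For every Borel $\phi:\mathbb R^d\to\mathbb R^n$,*
$$\eta_G(\phi)\le(2+\sqrt2)\,D_m(\phi)\Big(\frac1{\sqrt d}+\frac5{\sqrt m}\Big).\tag{7}$$
*In particular, $D_m(\phi)\ge\frac1{21}\eta_G(\phi)\sqrt{\min\{m,d\}}$.*

*Proof.* Let $e(\lambda)$ be the $L^2$ distance from $\phi(\sqrt\lambda G)$ to the affine functions of $G$. Let $G'$ be an independent copy of $G$, and set
$$\Psi=\mathbb E\big[\phi(\sqrt\lambda(G+G'))\mid G\big].$$
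By (4), $\|\Psi-\phi(\sqrt\lambda G)\|_{L^2}\le K\sqrt\lambda$, where $K=D_m(\phi)(1+5\sqrt{d/m})$.

The variable $\Psi$ is the Ornstein–Uhlenbeck average of $\phi(\sqrt{2\lambda}\,\cdot)$ with correlation $2^{-1/2}$. This averaging multiplies Hermite degree $p$ by $2^{-p/2}$, so $\Psi$ lies within $e(2\lambda)/2$ of an affine function. Hence
$$e(\lambda)\le K\sqrt\lambda+\tfrac12e(2\lambda).$$
By (2), $2^{-j}e(2^j)\to0$. Iterating gives $e(1)\le K\sum_{j\ge0}2^{-j/2}$, which is (7). □

A fixed continuous non-affine activation of linear growth, applied coordinatewise, has $\eta_G>0$ independent of $d$. This includes the map $\tanh(\alpha h)$, proposed by Zhu et al. (2025) as a replacement for normalization. The order in Theorem 3.3 is sharp, because the coordinatewise absolute value has $D_m\le\sqrt{8\min\{m,d\}}$ (Appendix A).

## 4 THE LEAST COST OF NORMALIZATION

The preceding proofs use states of many radii. We now restrict the layer to an annulus.

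### 4.1 Radius compression at any output width

Define the output spread at input radius $r$ by
$$s(r)=d^{-1/2}\|\phi(rZ)-\mathbb E\phi(rZ)\|_{L^2}.$$
For an affine map, $s(r)/r$ is constant. A normalizer is meant to make it decrease.

**Theorem 4.1 (Cost of compression).** *Let $R>1$ and $d\ge R+2$. If the domain of $\phi$ contains $\mathbb S$ and $R\mathbb S$, then, for every output width,*
$$D_m(\phi)\ge\frac{s(1)-s(R)/R}{7R}\sqrt{\min\{m,d\}}.\tag{8}$$

*Proof.* Put $c=1/R$. For $z\in\mathbb S$, let $V$ be a uniform unit vector orthogonal to $z$, and define
$$Mf(z)=\mathbb Ef\big(cz+\sqrt{d(1-c^2)}\,V\big).$$
This operator commutes with rotations, so it acts by a scalar $\mu_p$ on spherical harmonics of degree $p$. Evaluating it on $(z_1+iz_2)^p$ at $\sqrt d\,e_1$ gives $\mu_p=\mathbb E(c+i\sqrt{1-c^2}\,V_2)^p$. Thus $\mu_1=c$, and for $p\ge2$,
$$|\mu_p|\le c^2+\frac{1-c^2}{d-1}\le c,$$
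where the last step uses $d\ge R+2$. For $f=\phi(R\,\cdot)$ it follows that
$$\|Mf(Z)-\mathbb EMf(Z)\|_{L^2}\le\sqrt d\,s(R)/R.$$

On the other hand, $Mf(z)=\mathbb E\phi(z+\sqrt{d(R^2-1)}\,V)$. So (4) gives
$$\frac{|Mf(z)-\phi(z)|}{\sqrt d}\le D_m(\phi)\Big\{\frac{R}{\sqrt{d-1}}+\frac{2+3R}{\sqrt m}\Big\}\le\frac{7R\,D_m(\phi)}{\sqrt{\min\{m,d\}}}.$$
The triangle inequality proves (8). □

For example, a layer with $s(1)=1$ and $s(2)\le1$ has $D_m\ge\sqrt{\min\{m,d\}}/28$ when $d\ge4$. The lower bound of order $\sqrt{\min\{m,d\}}$ in Anonymous (2027) is thus a consequence of compression alone.

### 4.2 Radial maps have the optimal constant

Let $\phi$ map $\{\|h\|_\circ\in I\}$ into $\mathbb R^d$, where $I\subset(0,\infty)$ is a nondegenerate interval. Its *gain profile* and the logarithmic slope of that profile are
$$q(r)=\frac{\mathbb E\langle\phi(rZ),Z\rangle}{rd},\qquad\Lambda=\sup_{r\ne r'}\frac{|q(r)-q(r')|}{|\log r-\log r'|}.$$
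The radial map $\phi_q(h)=q(\|h\|_\circ)h$ has the same profile.

**Theorem 4.2 (Optimality for a given profile).** *We have*
$$D(\phi)\ge\frac{\Lambda}{2\kappa_{d-1}},\qquad D(\phi_q)\le\Big(\sqrt{\frac{\Lambda}{2\kappa_d}}+\sqrt{\|q\|_\infty+\Lambda}\Big)^2.\tag{9}$$
*The upper bound holds on all of $\mathbb R^d$ when $q$ is extended by constants beyond $I$ and $\phi_q(0)=0$.*

*Proof.* See Appendix C.

For a fixed bounded profile with $0<\Lambda<\infty$, both bounds equal $(1+o(1))\Lambda\sqrt{\pi d/8}$. This covers $q(r)=(r^2+\nu)^{-1/2}$, the profile of regularized RMS normalization.

**Corollary 4.3 (Optimal retraction).** *Let $R>1$. Among all maps from $\{1\le\|h\|_\circ\le R\}$ into $\{\|h\|_\circ\le1\}$ that fix $\mathbb S$ pointwise, the infimum of $D(\phi)$ is $\sqrt{\pi d/8}+O(d^{1/4})$, uniformly in $R$. The map $h/\|h\|_\circ$ attains it to this accuracy.*

*Proof.* Any such map has $q(1)=1$ and $q(r)\le1/r$, so $\Lambda\ge1$. The map $h/\|h\|_\circ$ has $\Lambda=\|q\|_\infty=1$. Apply (9). □

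## 5 THE OUTPUT-WIDTH LAW ON NORMALIZED INPUTS

A branch placed after a normalizer only needs to behave well on $\mathbb S$, or on the ball it bounds. Here the output width matters.

**Theorem 5.1 (Distortion against output width).**

*(a) Every Lipschitz $\phi:\mathbb S\to\mathbb R^n$ satisfies*
$$D(\phi)\operatorname{Lip}(\phi)\ge\frac{\eta_Z(\phi)^2}{41}\,\frac d{\sqrt n}.\tag{10}$$

*(b) There is a universal $\eta_0>0$ such that, for every $n\ge d$, some quadratic map $\phi:\{\|h\|_\circ\le1\}\to\mathbb R^n$ satisfies*
$$\operatorname{Lip}(\phi)\le1,\qquad\eta_Z(\phi)\ge\eta_0,\qquad D(\phi)\le C\Big(\frac d{\sqrt n}+\sqrt{\log d}\Big).\tag{11}$$

*Proof sketch.* For (a), regard the fluctuating gradient of each readout $\langle u,\phi\rangle$ as an operator into $L^2$. The pair test bounds its nuclear norm. The Lipschitz condition controls its fourth Schatten norm for random $u$. Interpolating bounds the total variance of the Jacobian. For (b), we project $hh^\top$ randomly to $\mathbb R^n$. In a signed sum of such matrices, any $k$ eigenvalues together cost only a factor $\sqrt k$, and Chevet's inequality controls the projection on matrices with this spectral decay. See Appendices D and E. □

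**Corollary 5.2 (Sharp order).** *Fix $0<\eta\le\eta_0$. For $d\le n\le d^2/\log d$,*
$$\inf\{D(\phi):\ \phi:\mathbb S\to\mathbb R^n,\ \operatorname{Lip}(\phi)\le1,\ \eta_Z(\phi)\ge\eta\}=\Theta_\eta(d/\sqrt n).$$

*Proof.* In this range $d/\sqrt n\ge\sqrt{\log d}$, so (10) and (11) match. □

A constant expansion ratio $n/d$ leaves the cost at order $\sqrt d$. Bounded distortion requires $n=\Omega(d^2)$.

*Remark 5.3 (The cheap maps have no cheap extension).* Couple $Z=G/\|G\|_\circ$, so that $\|G-Z\|_{L^2}\le\sqrt2$. By (5) and (7), every $\phi$ defined on $\mathbb R^d$ satisfies $\sqrt d\,\eta_Z(\phi)\le5D(\phi)$. At $n=d^2$, the map in (11) has distortion $O(\sqrt{\log d})$ on the ball, yet each of its extensions to $\mathbb R^d$ has distortion $\Omega(\sqrt d)$.

## 6 DISCUSSION AND LIMITATIONS

Replacing RMS normalization cannot remove the factor $\sqrt d$ from a peeling argument that is uniform over hidden-state classes. The factor comes from compressing radii, and radial division does this at asymptotically the least cost. A nonlinear map that follows the normalizer can be made cheaper by widening it.

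Distortion is a worst-case quantity. Our test classes choose independently between two states at each example, and we do not claim that trained decoders generate them. The results limit what uniform single-sign contraction can prove. They are not lower bounds on the generalization error of a trained model.

**Open problems.** (i) For $n>d^2/\log d$, our bounds leave a gap of at most order $\sqrt{\log d}$. In particular, we do not know whether fixed nonlinearity on $\mathbb S$ is compatible with bounded distortion. (ii) Corollary 5.2 takes the supremum over $m$ and fixes $\eta$. Its sharp dependence on these two parameters remains undetermined.

## A STANDARD TOOLS AND THE PAIR TEST

We use the following published facts.

**(F1) Scalar contraction** (Ledoux & Talagrand, 1991). For bounded $A\subset\mathbb R^m$ and 1-Lipschitz $\sigma$,
$$\mathbb E\sup_{a\in A}\sum_i\varepsilon_i\sigma(a_i)\le\mathbb E\sup_{a\in A}\sum_i\varepsilon_ia_i.$$
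If $\sigma(0)=0$, the same holds with absolute values around both sums and a factor 2 on the right.

**(F2) Moment comparison** (Latała & Oleszkiewicz, 1994). In any normed space, $\mathbb E\|\sum\varepsilon_iv_i\|^2\le2(\mathbb E\|\sum\varepsilon_iv_i\|)^2$. Consequently,
$$\sup_{h\in\mathcal H}\sum_i|h_i|^2\le2\,(m\mathfrak R_m(\mathcal H))^2.\tag{12}$$

**(F3) Variance bounds.** The Gaussian and spherical Poincaré inequalities are
$$\operatorname{Var}f(G)\le\mathbb E|\nabla f(G)|^2,\qquad\operatorname{Var}f(Z)\le\tfrac d{d-1}\mathbb E|\nabla_{\mathbb S}f(Z)|^2.$$
The Efron–Stein inequality gives $\operatorname{Var}\sup_{a\in A}\langle\varepsilon,a\rangle\le4\sup_{a\in A}|a|^2$ (Boucheron et al., 2013, Ch. 3).

**(F4) Gaussian divergence** (Nualart, 2006, §1.3). For Lipschitz $V:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E\big(\langle G,V(G)\rangle-\operatorname{div}V(G)\big)^2\le\mathbb E|V(G)|^2+\mathbb E\|\nabla V(G)\|_F^2.$$

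**(F5) Chevet's inequality** (Vershynin, 2018, §8.7). If $\mathcal G$ has independent standard Gaussian rows $g_1,\dots,g_n$ and $K$ is bounded, then
$$\mathbb E\sup_{x\in K}|\mathcal Gx|\le C\Big(\mathbb E\sup_{x\in K}\langle g_1,x\rangle+\sqrt n\sup_{x\in K}|x|\Big).$$
In particular, a $d\times d$ standard Gaussian matrix has expected operator norm at most $C\sqrt d$.

*Proof of Lemma 2.1.* Draw independent copies $(X_i,Y_i)$ and let $\mathcal H=\prod_{i\le m}\{X_i,Y_i\}$. Put $f=\langle u,\phi\rangle$. Choosing each state to maximize $\varepsilon_if(h_i)$ gives
$$2\mathfrak R_m(\phi\circ\mathcal H)\ge\frac1m\sum_i|f(X_i)-f(Y_i)|.$$
Every member of $\mathcal H$ has $2h_i=(X_i+Y_i)\pm(X_i-Y_i)$. Therefore
$$2\mathfrak R_m(\mathcal H)\le\frac1m\mathbb E_\varepsilon\Big|\sum_i\varepsilon_i(X_i+Y_i)\Big|+\sup_{|v|=1}\frac1m\sum_i|\langle v,X_i-Y_i\rangle|.$$
The first term has mean at most $\|X+Y\|_{L^2}/\sqrt m$. By symmetrization and (F1), the second has mean at most $w(X-Y)+2\|X-Y\|_{L^2}/\sqrt m$. Apply (1), take expectations, and use $\|X+Y\|_{L^2}\le2\|X\|_{L^2}+\|X-Y\|_{L^2}$. □

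**Lemma A.1 (Projected radii).** *If $P$ ranges over $k\times d$ matrices with $\|P\|_{\rm op}\le1$, then*
$$\mathbb E\sup_{h\in\mathcal H,\,P}\sum_i\varepsilon_i|Ph_i|\le\kappa_k^{-1}m\mathfrak R_m(\mathcal H).$$

*Proof.* Write $|Ph_i|=\kappa_k^{-1}\mathbb E_U|\langle P^\top U,h_i\rangle|$. Move $\mathbb E_U$ outside the supremum, remove the absolute values by (F1), and use $|P^\top U|\le1$. □

**Lemma A.2 (Two-variable contraction).** *Let $f_i,a_i,b_i$ be bounded real functions of $\theta$, and let $\Delta$ denote the difference between two values of $\theta$. If always $|\Delta f_i|\le\max\{|\Delta a_i|,|\Delta b_i|\}$, then*
$$\mathbb E\sup_\theta\sum\varepsilon_if_i\le\mathbb E\sup_\theta\sum\varepsilon_ia_i+\mathbb E\sup_\theta\sum\varepsilon_ib_i.$$

*Proof.* We use Maurer's (2016) replacement argument, with the identity $\max\{|x|,|y|\}=\mathbb E|\varepsilon x+\varepsilon'y|$. For bounded $g$,
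$$\begin{aligned}
2\,\mathbb E\sup_\theta(g+\varepsilon f_i)&=\sup_{\theta,\theta'}\{g(\theta)+g(\theta')+\Delta f_i\}\\
&\le\mathbb E\sup_{\theta,\theta'}\{g(\theta)+g(\theta')+|\varepsilon\Delta a_i+\varepsilon'\Delta b_i|\}\\
&=2\,\mathbb E\sup_\theta(g+\varepsilon a_i+\varepsilon'b_i).
\end{aligned}$$
The absolute value can be dropped by exchanging $\theta$ and $\theta'$. Replace the summands one at a time and then split the supremum. □

**Upper bounds for Table 1.** If $|\phi(x)|\le|x|$, then Cauchy–Schwarz and (12) give $D_m(\phi)\le\sqrt{2m}$. This applies to $h/\|h\|_\circ$ on the annulus, whose $O(\sqrt d)$ bound is (9). It also applies to the coordinatewise absolute value. For that map, (F2) and (F1) give in addition
$$m\mathfrak R_m(\phi\circ\mathcal H)\le\Big(\sum_{j\le d}\mathbb E\sup_h\Big(\sum_i\varepsilon_i|h_{ij}|\Big)^2\Big)^{1/2}\le\sqrt{8d}\;m\mathfrak R_m(\mathcal H).$$

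## B PROOF OF THEOREM 3.1

Let $x_1,\dots,x_T$ be the rows of $H$. Write $D_m=D_m(\phi)$ and
$$K=D_m\big(\|H\|_{\rm op}+\|H\|_F/\sqrt m\big).$$
For $\lambda>0$, take independent variables $N_t\sim\mathrm{Poisson}(\lambda)$ and $B_t\sim N(0,\lambda)$, and set
$$S_\lambda=\sum_{t=1}^T(N_t-\lambda+B_t)\,x_t.$$
Then $w(S_\lambda)\le\sqrt{2\lambda}\|H\|_{\rm op}$ and $\|S_\lambda\|_{L^2}=\sqrt{2\lambda}\|H\|_F$. The sum of two independent copies of $S_\lambda$ has the law of $S_{2\lambda}$.

Put $\psi_\lambda(x)=\mathbb E\phi(x+S_\lambda)-\phi(x)$. By (4),
$$|\psi_\lambda(x)|\le3\sqrt{2\lambda}\,K+\frac{2D_m|x|}{\sqrt m},\qquad\text{so}\quad\|\psi_\lambda(S_\lambda)\|_{L^2}\le5\sqrt{2\lambda}\,K.\tag{13}$$

For a Borel map $\psi$ of at most linear growth, let $\Gamma_\lambda\psi$ be the $T\times n$ matrix with rows
$$\mathbb E[\psi(S_\lambda+x_t)-\psi(S_\lambda)].$$
By the Poisson identity $\lambda\mathbb Ef(N_t+1)=\mathbb EN_tf(N_t)$, row $t$ equals $\lambda^{-1}\mathbb E[(N_t-\lambda)\psi(S_\lambda)]$. The variables $(N_t-\lambda)/\sqrt\lambda$ are orthonormal. Bessel's inequality in each output coordinate therefore gives
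$$\|\Gamma_\lambda\psi\|_F\le\lambda^{-1/2}\|\psi(S_\lambda)\|_{L^2}.\tag{14}$$

**Doubling.** The convolution property gives $\Gamma_{2\lambda}\phi-\Gamma_\lambda\phi=\Gamma_\lambda\psi_\lambda$. By (13) and (14),
$$\|\Gamma_{2\lambda}\phi-\Gamma_\lambda\phi\|_F\le5\sqrt2\,K\le8K.\tag{15}$$

**Small time.** Since $\phi(0)=0$, row $t$ of $\Gamma_\lambda\phi-\phi(H)$ is $\psi_\lambda(x_t)-\psi_\lambda(0)$. At $\lambda=1/T$, (13) gives
$$\|\Gamma_{1/T}\phi-\phi(H)\|_F\le6\sqrt2\,K+2K\le11K.\tag{16}$$

**Large time.** Let $\lambda\ge T$. Adding $x_t$ to $S_\lambda$ is also the same as shifting $B_t$ by one. Hence row $t$ of $\Gamma_\lambda\phi$ equals
$$\mathbb E\big[(e^{B_t/\lambda-1/(2\lambda)}-1)\phi(S_\lambda)\big]=\lambda^{-1}\mathbb E[B_t\phi(S_\lambda)]+\mathbb E[\rho_t\phi(S_\lambda)],$$
where $\rho_t=e^{B_t/\lambda-1/(2\lambda)}-1-B_t/\lambda$.

The first terms form a matrix $HW$. Indeed, if $\sum_tc_tx_t=0$, then the centered Gaussian $\sum_tc_tB_t$ is independent of $S_\lambda$. So every column of that matrix is orthogonal to $\ker H^\top$.

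The $\rho_t$ are independent and centered, with variance $e^{1/\lambda}-1-1/\lambda\le\lambda^{-2}$. Bessel's inequality, (2), and $\|H\|_F\le\sqrt T\|H\|_{\rm op}$ give
$$\|\Gamma_\lambda\phi-HW\|_F\le\lambda^{-1}D_m\sqrt{2\lambda}\,\|H\|_F\le\sqrt2\,K.\tag{17}$$

Starting from $1/T$, we reach a time $\lambda\ge T$ after $\lceil2\log_2T\rceil$ doublings. Summing (15)–(17) bounds the left side of (6) by
$$\big(11+\sqrt2+8(2\log_2T+1)\big)K\le21\log_2(2T)\,K.\qquad\square$$

## C PROOFS FOR RADIAL MAPS

### C.1 Proof of Theorem 4.2

**Lower bound.** By (5), $q$ is locally Lipschitz, so $\Lambda=\operatorname{ess\,sup}r|q'(r)|$. Let $(U,V)$ be a uniform orthonormal pair. Put $X_\beta=\sqrt d(\alpha U+\beta V)$ and $r_\beta=\sqrt{\alpha^2+\beta^2}$, where $r_\beta\in I$.

Orthogonal invariance shows that $X_\beta$ is uniform on $r_\beta\mathbb S$ and that $\mathbb E[U\mid X_\beta]=\alpha X_\beta/(\sqrt d\,r_\beta^2)$. Hence
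$$\mathbb E\langle U,\phi(X_\beta)\rangle=\sqrt d\,\alpha\,q(r_\beta).$$
Conditionally on $U$, we have $w(X_\beta-X_{\beta'})=\sqrt d\,\kappa_{d-1}|\beta-\beta'|$. Apply (5) conditionally with $u=U$, and average over $U$:
$$\alpha|q(r_\beta)-q(r_{\beta'})|\le D(\phi)\,\kappa_{d-1}|\beta-\beta'|.$$
At an interior point $r$ where $q$ is differentiable, take $\alpha=\beta=r/\sqrt2$ and let $\beta'\to\beta$. This gives $r|q'(r)|/2\le D(\phi)\kappa_{d-1}$.

**Upper bound.** For a unit vector $u$, write $a=\langle u,h\rangle$ and $b=|h-au|$. Then
$$\langle u,\phi_q(h)\rangle=f(a,b):=a\,q\big(\sqrt{(a^2+b^2)/d}\big).$$
With $M=\|q\|_\infty+\Lambda$, we have, almost everywhere,
$$|\partial_af|\le M,\qquad|\partial_bf|\le\frac{\Lambda|ab|}{a^2+b^2}\le\frac\Lambda2.$$
For $0<\tau<1$ it follows that
$$|\Delta f|\le M|\Delta a|+\frac\Lambda2|\Delta b|\le\max\Big\{\frac M\tau|\Delta a|,\ \frac{\Lambda}{2(1-\tau)}|\Delta b|\Big\}.$$
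Apply Lemma A.2 with $\theta=(h,u)$, and then Lemma A.1 with $P=I_d-uu^\top$. We obtain
$$D(\phi_q)\le\frac M\tau+\frac{\Lambda}{2\kappa_d(1-\tau)}.$$
Minimizing over $\tau$ proves (9). □

### C.2 Proof of Proposition 3.2

Let $q(r)=d^{-1/2}\log r$ on $[1,\sqrt d]$, extended by constants. Then $\Lambda=d^{-1/2}$ and $q_*:=\|q\|_\infty=(\log d)/(2\sqrt d)\le1/e$. By (9),
$$D(\phi_q)\le2\big(\sqrt{\pi/8}+1/e+1/\sqrt2\big)<4.$$
For each $j\le d$, give $H$ one row $de_j$ and $d$ rows $\sqrt d\,e_j$. Then $\|H\|_{\rm op}=\sqrt2\,d$. The map $\phi_q$ multiplies the first kind of row by $q_*$ and sends the second kind to zero. If $W_j$ is row $j$ of $W$, then
$$\|\phi_q(H)-HW\|_F^2=d^2\sum_j\big(|q_*e_j-W_j|^2+|W_j|^2\big)\ge\frac{d^3q_*^2}2=\frac{(\log d)^2}{16}\|H\|_{\rm op}^2.\qquad\square$$

## D PROOF OF THEOREM 5.1(a)

Write $L=\operatorname{Lip}(\phi)$ and $D=D(\phi)$, so that $L\le D$. Let $\bar\phi=\phi-\mathbb E\phi(Z)$, which satisfies $|\bar\phi|\le\sqrt{2d}\,L$. Extend it homogeneously by $\psi(rz)=r\bar\phi(z)$ for $z\in\mathbb S$ and $r\ge0$. The Jacobian of $\psi$ is, almost everywhere,
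$$J(rz)=J_{\mathbb S}(z)+\bar\phi(z)z^\top/d,\tag{18}$$
where $J_{\mathbb S}$ is the tangential Jacobian of $\phi$. The two terms act on orthogonal subspaces, so $\|J\|_{\rm op}\le\sqrt3L\le2L$.

Write $G=rZ$, with $r$ independent of $Z$ and $\mathbb Er^2=1$. Conditioning on $r$ shows that $\eta_G(\psi)\ge\eta_Z(\phi)$. From now on $J=J(G)$. The Poincaré inequality for $\psi(x)-(\mathbb EJ)x$ gives
$$d\,\eta_Z(\phi)^2\le Q:=\mathbb E\|J-\mathbb EJ\|_F^2.\tag{19}$$

For $u\in\mathbb R^n$, define $A_u:\mathbb R^d\to L^2$ by $A_uv=u^\top(J-\mathbb EJ)v$. Abbreviate $A_k=A_{e_k}$, and let $\|\cdot\|_{S_p}$ denote the Schatten norms. Then $Q=\sum_k\|A_k\|_{S_2}^2$.

**Step 1: $\|A_u\|_{S_1}\le4D|u|$.** Take $|u|=1$. Centering is a contraction on $L^2$, so it suffices to treat the two uncentered terms of (18).

For the first, let $\xi=J_{\mathbb S}(Z)^\top u$ and $\Sigma=\mathbb E\xi\xi^\top$. The operator $v\mapsto\langle\xi,v\rangle$ has nuclear norm $\operatorname{tr}\Sigma^{1/2}$. Put $\zeta=\Sigma^{-1/2}\xi$, with the inverse taken on the range of $\Sigma$. Then $\zeta$ is bounded, $\mathbb E\zeta\zeta^\top\preceq I$, and $\mathbb E\langle\xi,\zeta\rangle=\operatorname{tr}\Sigma^{1/2}$.

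The tangential part $\zeta'=\zeta-\langle\zeta,Z\rangle Z/d$ satisfies $\langle\xi,\zeta'\rangle=\langle\xi,\zeta\rangle$ and
$$w(\zeta')\le1+d^{-1/2}\sup_{|v|=1}\mathbb E|\zeta||\langle Z,v\rangle|\le2.$$
Apply (5) to $Z$ and the radial projection of $Z+\delta\zeta'$ onto $\mathbb S$. Divide by $\delta$ and let $\delta\downarrow0$. Almost-everywhere differentiability and dominated convergence give $\operatorname{tr}\Sigma^{1/2}\le2D$.

The second operator is $v\mapsto\langle u,\bar\phi(Z)\rangle\langle Z,v\rangle/d$. Its nuclear norm is at most $\sqrt d$ times its Hilbert–Schmidt norm. That product equals $\|\langle u,\bar\phi(Z)\rangle\|_{L^2}$, which is at most $\sqrt2L$ by (F3). The two bounds sum to at most $4D$.

**Step 2: two operator-norm bounds.** We claim that
$$\Big\|\sum_kA_k^*A_k\Big\|_{\rm op}\le4L^2,\qquad\Big\|\sum_kA_kA_k^*\Big\|_{\rm op}\le49L^2.\tag{20}$$
The first norm is $\sup_{|v|=1}\mathbb E|(J-\mathbb EJ)v|^2\le4L^2$. By duality, the second is
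$$\sup_{\|a\|_{L^2}=1}\|\mathbb E\,a(J-\mathbb EJ)\|_F^2=\sup_{\|B\|_F=1}\operatorname{Var}\operatorname{tr}(B^\top J).$$
Fix such a $B$ and let $V=B^\top\psi$, so that $\operatorname{div}V(G)=\operatorname{tr}(B^\top J)$. We have $\mathbb EV(G)=0$ and $\|\nabla V\|_F\le2L$. Hence $\|V(G)\|_{L^2}\le2L$ by (F3).

The gradient of $\langle x,V(x)\rangle$ at $G$ is $V(G)+J^\top BG$, whose $L^2$ norm is at most $4L$. So $\langle G,V(G)\rangle$ has standard deviation at most $4L$. By (F4), it differs from $\operatorname{div}V(G)$ by at most $\sqrt8L$ in $L^2$. Since $4+\sqrt8<7$, (20) follows.

**Step 3: interpolation.** Let $g$ be standard Gaussian in $\mathbb R^n$. Wick's formula gives
$$\mathbb E\|A_g\|_{S_4}^4=\operatorname{tr}\Big[\Big(\sum_kA_k^*A_k\Big)^2\Big]+\operatorname{tr}\Big[\Big(\sum_kA_kA_k^*\Big)^2\Big]+\sum_{k,l}\operatorname{tr}\big[(A_k^*A_l)^2\big].$$
The last sum is at most $\sum_{k,l}\|A_k^*A_l\|_{S_2}^2$, which equals the middle term. Both operators in (20) have trace $Q$, so $\mathbb E\|A_g\|_{S_4}^4\le102L^2Q$. Hölder's inequality and Step 1 now give
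$$Q=\mathbb E\|A_g\|_{S_2}^2\le\big(\mathbb E\|A_g\|_{S_1}\big)^{2/3}\big(\mathbb E\|A_g\|_{S_4}^4\big)^{1/3}\le(4D\sqrt n)^{2/3}(102L^2Q)^{1/3}.$$
Thus $Q\le41DL\sqrt n$. Together with (19), this proves (10). □

## E PROOF OF THEOREM 5.1(b)

For a symmetric $d\times d$ matrix $M$, define
$$\|M\|_\star=\max_k\sup_P\frac{|\operatorname{tr}(PM)|}{\sqrt k}.$$
Here $k$ ranges over the powers of two with $1\le k<2d$, and $P$ over orthogonal projections of rank at most $k$.

**Lemma E.1.** *If every state of $\mathcal H$ satisfies $|h_i|\le\sqrt d$, then*
$$\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_i\varepsilon_ih_ih_i^\top\Big\|_\star\le10\sqrt d\;m\mathfrak R_m(\mathcal H).$$

*Proof.* Put $E=m\mathfrak R_m(\mathcal H)$ and
$$F_k=k^{-1/2}\sup_{h,P}\Big|\sum_i\varepsilon_i|Ph_i|^2\Big|.$$
Since $P=0$ is allowed, removing the outer absolute value costs at most a factor 2 in expectation. The square is $2\sqrt d$-Lipschitz on $[0,\sqrt d]$. Identifying the range of $P$ with a subspace of $\mathbb R^k$, (F1) and Lemma A.1 give
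$$\mathbb EF_k\le4\sqrt{\pi d/2}\,E\le6\sqrt d\,E.$$
By (F3) and (12),
$$\operatorname{Var}F_k\le\frac4k\sup_h\sum_i|h_i|^4\le\frac{8dE^2}k.$$
These variances sum over dyadic $k$ to at most $16dE^2$. Therefore
$$\mathbb E\max_kF_k\le\max_k\mathbb EF_k+\Big(\sum_k\operatorname{Var}F_k\Big)^{1/2}\le10\sqrt d\,E.\qquad\square$$

Let $\mathcal G:\mathbb R^{d\times d}\to\mathbb R^n$ have independent standard Gaussian entries. On the ball $|h|\le\sqrt d$, put
$$\phi(h)=\frac{\mathcal G(hh^\top)}{\sqrt{nd}}.$$

**Distortion.** Let $K$ be the unit ball of $\|\cdot\|_\star$. For $M\in K$, the sum of any $j$ eigenvalues has absolute value at most $\sqrt{2j}$. So the $j$th largest eigenvalue of each of $M$ and $-M$ is at most $\sqrt{2/j}$. It follows that
$$\|M\|_{S_1}\le2\sqrt{2d},\qquad\|M\|_F^2\le4(1+\log d).$$
By (F5) and the duality of the nuclear and operator norms, $\beta=\sup_{M\in K}|\mathcal GM|$ satisfies $\mathbb E\beta\le C(d+\sqrt{n\log d})$. For each fixed $\mathcal G$, Lemma E.1 gives $D(\phi)\le10\beta/\sqrt n$.

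**Lipschitz constant.** On the ball, $\|hh^\top-h'h'^\top\|_{S_1}\le2\sqrt d\,|h-h'|$. Applying (F5) to the nuclear-norm unit ball gives
$$\mathbb E\operatorname{Lip}(\phi)\le C(\sqrt d+\sqrt n)/\sqrt n,$$
which is bounded by a universal constant because $n\ge d$.

**Nonlinearity.** The map $\phi$ is even, so its best affine approximation on $\mathbb S$ is its mean. Hence
$$\eta_Z(\phi)^2=\frac{\mathbb E_Z|\mathcal G(ZZ^\top-I)|^2}{nd^2},\qquad\mathbb E\,\eta_Z(\phi)^2=1-\frac1d\ge\frac12.$$
This is a positive semidefinite quadratic form in Gaussian variables, so its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives $\eta_Z(\phi)\ge1/2$ with probability at least $1/12$.

By Markov's inequality, each of $\beta$ and $\operatorname{Lip}(\phi)$ exceeds 25 times its mean with probability at most $1/25$. Since $2/25<1/12$, some $\mathcal G$ satisfies all three bounds. Dividing the corresponding $\phi$ by a universal constant proves (11). □
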